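\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\Safe}{\mathbb{S}}
\newcommand{\ind}{\mathbb{I}}

\title{Sparse Policies for Chance-Constrained Markov Decision Processes:\\ The Exact Number of Actions and the Sharp Price of Flipping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a chance-constrained Markov decision process, a stationary policy must stay safe for the next $T$ steps with probability at least $1-\alpha$, from every safe state. Shen et al.\ (2024) state that a \emph{flipping-based} policy, which uses two actions per state, is always optimal. We show that this fails for every $T\ge2$ and determine what holds instead. In any Borel model with bounded rewards, $T+1$ actions per state match the safety and the reward of any policy at all states, and $T$ actions can fail to do so. Two actions always match the reward while keeping safety at least $(1-\alpha)^{2-1/T}$. The limiting exponent $2$ is best possible, even with any fixed number of actions in place of two. For each exponent strictly between $1$ and $2$, the number of actions required tends to infinity with $T$ but is $O(\log^3T)$. Finally, for additive noise with a density and a bounded safe set, feasible flipping-based policies approach the optimal value for all but countably many $\alpha$.
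\end{abstract}

\section{Introduction}

Safe reinforcement learning asks an agent to collect reward while limiting the risk of failure. For a system that runs indefinitely, a natural requirement is that, whenever the state is safe, the next $T$ states are all safe with high probability. Such joint chance constraints can make randomization necessary. The number of actions that must be mixed at a state then dictates how a policy has to be represented, for example how many outputs a policy network needs.

\textbf{Related work.}
With $d$ expected-cost constraints and a fixed initial distribution, $d$ extra actions suffice in countable discounted models \cite{FS}. Finitely supported policies suffice in Borel models \cite{FJN,DP}, and deterministic ones in atomless models \cite{FP}. L\'opez-Caro et al.\ \cite{LJC} bound the total number of extra actions in Borel models by the number of active constraints. For one joint chance constraint imposed at the initial time, one mixes two deterministic policies \cite{Ono,Schmid}. These results count constraints, whereas our problem has a constraint at every safe state. Recurring constraints are studied algorithmically by Bordais et al.\ \cite{BBGR} for window probabilities and by Gan and Mandal \cite{GM} for discounted costs. That constraints can break Bellman's principle is well known \cite{Haviv}. The closest work is Shen et al.\ \cite{Shen}, whose problem we adopt and whose main result (their Theorem~2) asserts that two actions per state are optimal. We know of no other bound for this problem that is independent of the numbers of states and actions.

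\textbf{Contributions.}
We study how many actions per state are needed to lose no reward when the safety level $1-\alpha$ may drop to $(1-\alpha)^c$. Table~\ref{tab:main} gives the answer. The first row replaces the main theorem of \cite{Shen} by a sharp one that needs no continuity or compactness. The other two rows show that flipping has a guarantee independent of the horizon, and that no bounded number of actions has a better one. We also identify continuous models in which flipping loses arbitrarily little. The classical tools we use are credited where they appear.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Safety level & Actions per state, worst case & Theorems\\
\midrule
$1-\alpha$ & exactly $T+1$ & \ref{th:exact}, \ref{th:sharp}\\
$(1-\alpha)^c$, $1<c<2$ & unbounded in $T$, but $O(\log^3T)$ & \ref{th:ramsey}, \ref{th:polylog}\\
$(1-\alpha)^c$, $c\ge2$ & exactly $2$ & \ref{th:flip}\\
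\bottomrule
\end{tabular}
\caption{The three regimes of Theorem~\ref{th:main}.}
\label{tab:main}
\end{table}

\section{Preliminaries: Markov Decision Process}

A Markov decision process (MDP) consists of standard Borel state and action spaces $\mathcal S$ and $\mathcal A$, a Borel transition kernel $\mathcal T(\cdot|s,a)$, a bounded Borel reward $r(s,a)$, and a discount factor $\gamma\in(0,1)$. As in \cite{Shen}, all policies are stationary: a policy is a Borel kernel $\pi(\cdot|s)$ on $\mathcal A$. It is \emph{$k$-sparse} if $\pi(\cdot|s)=\sum_{i=1}^k w_i(s)\delta_{a_i(s)}$ with Borel weights $w_i\ge0$ and Borel maps $a_i$. Flipping-based policies are the $2$-sparse ones.

We write $[n]=\{1,\dots,n\}$ and $\pi\phi(s)=\int\phi(s,a)\,\pi(da|s)$. The value functions are $V^\pi(s)=\mathbb E^\pi_s\sum_{n\ge0}\gamma^nr(s_n,a_n)$ and $Q^\pi(s,a)=r(s,a)+\gamma\int V^\pi\,d\mathcal T(\cdot|s,a)$. Telescoping gives the standard identity
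\begin{equation}\label{eq:pd}
V^\sigma(s)-V^\pi(s)=\sum_{n\ge0}\gamma^n\,\mathbb E^\sigma_s\big[(\sigma Q^\pi-\pi Q^\pi)(s_n)\big].
\end{equation}
In particular, $\sigma Q^\pi\ge\pi Q^\pi$ implies $V^\sigma\ge V^\pi$. Relations between functions hold at every state unless a domain is named.

\section{Sparse Policies with Chance Constraints}

Fix a Borel safe set $\Safe\subseteq\mathcal S$ and a horizon $T\ge1$. Let $\tau=\inf\{n\ge1:s_n\notin\Safe\}$ and $h^\pi_t(s)=\Pr^\pi_s(\tau>t)$. With
\[
K\psi(s,a)=\int_{\Safe}\psi(s')\,\mathcal T(ds'|s,a),\qquad K_\pi\psi=\pi(K\psi),
\]
the Markov property gives $h_0^\pi=1$ and $h^\pi_t=K_\pi h^\pi_{t-1}$. The problem of \cite{Shen} is
\begin{equation}\label{eq:ccrl}\tag{$\mathsf{CCRL}$}
\sup_{\pi\in\Pi_\alpha}V^\pi(s),\qquad \Pi_\alpha=\{\pi: h_T^\pi\ge1-\alpha\text{ on }\Safe\}.
\end{equation}

\begin{definition}
For $c\ge1$, let $k^\star(T,\alpha,c)$ be the least $k$ with the following property. For every MDP, every safe set and every $\pi\in\Pi_\alpha$, some $k$-sparse policy $\sigma$ has $V^\sigma\ge V^\pi$ on $\mathcal S$ and $h^\sigma_T\ge(1-\alpha)^c$ on $\Safe$.
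\end{definition}

Our main result is the following.

\begin{theorem}\label{th:main}
Let $\alpha\in(0,1)$.
\begin{itemize}
\item[(a)] $k^\star(T,\alpha,1)=T+1$ for every $T$.
\item[(b)] If $1<c<2$, then $k^\star(T,\alpha,c)\to\infty$ as $T\to\infty$, and $k^\star(T,\alpha,c)\le\dfrac{3500\,(1+\ln T)^3}{(c-1)^2(1-\alpha)^2}$.
\item[(c)] If $c\ge2$, then $k^\star(T,\alpha,c)=2$ for every $T$.
\end{itemize}
\end{theorem}

Appendix~\ref{app:main} deduces it from Theorems~\ref{th:exact}--\ref{th:polylog}. We begin with the unrelaxed constraint.

\begin{theorem}\label{th:exact}
For every policy $\pi$ there is a $(T+1)$-sparse policy $\sigma$ with $V^\sigma\ge V^\pi$ and $h_t^\sigma=h_t^\pi$ for all $t\in[T]$. Hence $(T+1)$-sparse policies have the same supremum in Problem~\ref{eq:ccrl} as all policies. If some policy is optimal, at one state or at all states, then so is a $(T+1)$-sparse one.
\end{theorem}

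A window that began $T-t$ steps before a visit to $s$ depends on $h_t^\pi(s)$. We therefore preserve all $T$ survival probabilities, using a measurable form of Carath\'eodory's theorem. The proof is in Appendix~\ref{app:exact}. None of the $T+1$ actions can be spared.

\begin{theorem}\label{th:sharp}
For every $T\ge1$ and $\alpha,\gamma\in(0,1)$ there is a finite MDP, satisfying Assumptions~1 and~2 of \cite{Shen}, in which one policy solves Problem~\ref{eq:ccrl} at all states, but every feasible $T$-sparse policy is strictly suboptimal at a fixed state $x_0$.
\end{theorem}

In the construction, $T$ overlapping windows constrain a single decision and all of them bind. The proof is in Appendix~\ref{app:sharp}.

\begin{remark}
For $T\ge2$ this refutes Theorem~2 of \cite{Shen}. That theorem rests on their Theorem~1, whose proof changes the action distribution at one state and checks the constraint only there. The change can violate the constraint at a predecessor, as Section~\ref{sec:example} shows. For $T=1$, our Theorem~\ref{th:exact} confirms the optimality of flipping.
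\end{remark}

\section{Fewer Actions under Relaxed Chance Constraints}

\subsection{The Price of Flipping}

Two actions suffice if the safety level is lowered by an amount that is independent of the model.

\begin{theorem}\label{th:flip}
Let $\alpha\in[0,1)$ and $\pi\in\Pi_\alpha$. There is a flipping-based policy $\sigma$ with $V^\sigma\ge V^\pi$ and
\[
h^\sigma_n\ge(1-\alpha)^{(n+T-1)/T}\quad\text{on }\Safe,\text{ for all }n\ge1.
\]
In particular, $h_T^\sigma\ge(1-\alpha)^{2-1/T}$ on $\Safe$.
\end{theorem}

The idea is to compress the survival probabilities into one function,
\begin{equation}\label{eq:H}
H=\frac1Z\sum_{t=0}^{T-1}\rho^{-t}h_t^\pi,\qquad \rho=(1-\alpha)^{1/T},\qquad Z=\sum_{t=0}^{T-1}\rho^{-t}.
\end{equation}
This is the usual way to turn a multi-step drift inequality into a one-step one \cite{MT}, and $H$ serves as a martingale certificate in the style of Kushner \cite{Kushner}. The proof, in Appendix~\ref{app:flip}, gives the safety bound for every policy with $\sigma(KH)\ge\rho H$ on $\Safe$. This constraint can soundly be imposed one state at a time.

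For small $\alpha$, Theorem~\ref{th:flip} allows the risk to double. This cannot be avoided by any fixed number of actions, even if rewards are ignored.

\begin{theorem}\label{th:ramsey}
Let $k\ge1$, $\alpha\in(0,1)$ and $\varepsilon>0$. For all sufficiently large $T$ there is a finite MDP with $k+1$ actions in which the uniform policy belongs to $\Pi_\alpha$, while every $k$-sparse policy $\sigma$ has
\[
\min_{s\in\Safe}h_T^\sigma(s)\le(1-\alpha)^2+\varepsilon .
\]
\end{theorem}

At a suitable state, dropping an action moves a little failure probability to an earlier time, but the policy chooses where. Ramsey's theorem makes this choice predictable on a large set of times, as in the lower bounds of \cite{Yao,ALMM} for ordered domains. The small errors can then be stacked. They accumulate like the bias in a gambler's ruin problem, until two risks of size about $\alpha$ fall into the same window. The proof is in Appendix~\ref{app:ramsey}.

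\subsection{Polylogarithmically Many Actions}

Although the number of actions must grow with $T$, any fixed relative tolerance on the risk reduces it from linear to polylogarithmic.

\begin{theorem}\label{th:polylog}
Let $\varepsilon\in(0,1]$ and $\pi\in\Pi_\alpha$. There is a $k$-sparse policy $\sigma$, with $k\le3500\,\varepsilon^{-2}(1+\ln T)^3$, such that $V^\sigma\ge V^\pi$ on $\mathcal S$ and $|h_T^\sigma-h_T^\pi|\le\varepsilon\alpha$ on $\Safe$.
\end{theorem}

Preserving $\mathbb E_s[z^\tau]$ at all states costs two actions for each complex number $z$. We approximate the indicator of $[T]$ by few exponentials $z^t$, using random sampling of Fourier coefficients as in Bruck and Smolensky \cite{BS}. The proof is in Appendix~\ref{app:polylog}.

\subsection{Models with Transition Densities}

The examples above are finite. In many continuous models, a policy can imitate a large mixture by using different pairs of actions at different states.

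\begin{assumption}\label{as:density}
The measures $\mathcal T(\,\cdot\cap\Safe\,|s,a)$, $(s,a)\in\mathcal S\times\mathcal A$, are atomless and form a totally bounded set in total variation norm.
\end{assumption}

This holds for $s^+=f(s,a)+w$ in $\mathbb R^d$ when $f$ is Borel, $\Safe$ is bounded and $w$ has a Lebesgue density $p$. Indeed, the map $x\mapsto p(\cdot-x)\in L^1(\Safe)$ is continuous and vanishes at infinity.

\begin{theorem}\label{th:density}
\begin{itemize}
\item[(a)] Let Assumption~\ref{as:density} hold and fix $s_0\in\mathcal S$. For every $\pi\in\Pi_\alpha$ and $\varepsilon>0$ there is a flipping-based $\sigma\in\Pi_{\alpha+\varepsilon}$ with $V^\sigma(s_0)\ge V^\pi(s_0)-\varepsilon$. For all but countably many $\alpha\in(0,1)$, the flipping-based policies in $\Pi_\alpha$ have the same supremum of $V^\pi(s_0)$ as $\Pi_\alpha$ itself.
\item[(b)] For every $T\ge1$ and $\alpha\in(0,1)$ there is a model satisfying Assumption~\ref{as:density}, with compact spaces and continuous transition densities, in which the optimum at some state is attained, but not by a $T$-sparse policy.
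\end{itemize}
\end{theorem}

Part~(a) splits $\pi$ into flipping-based policies and selects among them by purification \cite{DWW}. Part~(b) adds a Gaussian coordinate to the model of Theorem~\ref{th:sharp}. The proof is in Appendix~\ref{app:density}.

\section{Numerical Example}\label{sec:example}

For $T=2$, the model of Theorem~\ref{th:sharp} has five states and one decision, at $x_0$. Action $0$ is safe and pays nothing. Action $1$ fails at once and pays $2$. Action $2$ fails one step later with probability $\alpha$ and pays $\alpha$. If the actions have probabilities $\lambda_0,\lambda_1,\lambda_2$, the problem is
\[
\max\ 2\lambda_1+\alpha\lambda_2\quad\text{s.t.}\quad\lambda_1+\alpha\lambda_2\le\alpha,\qquad\lambda_1\le\alpha/2 .
\]
The first constraint belongs to $x_0$ and the second to its predecessor. The optimum is $3\alpha/2$. A feasible flipping-based policy earns at most $\alpha$: this is immediate if $\lambda_1=0$ or $\lambda_2=0$, and $\lambda_0=0$ forces $\lambda_1=0$. The one-state programs $\mathsf{PMO}$ and $\mathsf{FPO}$ of \cite{Shen} contain only the first constraint and have value $2\alpha$. Table~\ref{tab:ex} compares the policies.

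\begin{table}[h]
\centering
\begin{tabular}{llcc}
\toprule
Policy & $(\lambda_0,\lambda_1,\lambda_2)$ & $V(x_0)$ & $\min_{\Safe}h_2$\\
\midrule
Optimal & $(0.405,0.095,0.5)$ & $0.285$ & $0.810$\\
Best feasible flipping & $(0.905,0.095,0)$ & $0.190$ & $0.810$\\
Solution of $\mathsf{FPO}$ & $(0.81,0.19,0)$ & $0.380$ & $0.725$\\
Flipping from Theorem~\ref{th:flip} & $(0.855,0.145,0)$ & $0.290$ & $0.765$\\
\bottomrule
\end{tabular}
\caption{The example with $\alpha=0.19$. The required safety is $0.81$, and Theorem~\ref{th:flip} guarantees $0.729$.}
\label{tab:ex}
\end{table}

\section{Conclusions}

Exact optimality under a recurring $T$-step chance constraint takes $T+1$ actions per state in the worst case. Polylogarithmically many suffice once the risk may grow by a factor $1+\varepsilon$, and two suffice once the safety level may be squared. Over all horizons, no bounded number of actions improves on this last guarantee.

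\appendix
\begin{center}\LARGE Appendix\end{center}

\section{Limitations}

We do not determine the growth rate in Theorem~\ref{th:main}(b). The horizons in Theorem~\ref{th:ramsey} are iterated Ramsey numbers, and the constant in Theorem~\ref{th:polylog} is large, so both results are asymptotic. The exponent $2-1/T$ is shown to be sharp only for $T=1$ and in the limit $T\to\infty$. All results concern stationary policies and bounded rewards. The upper bounds transform a given feasible policy and do not provide an algorithm for finding one.

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

\begin{proof}
Part~(a) combines Theorems~\ref{th:exact} and~\ref{th:sharp}.

For~(b), fix $k$ and apply Theorem~\ref{th:ramsey} with $0<\varepsilon<(1-\alpha)^c-(1-\alpha)^2$. This gives $k^\star(T,\alpha,c)>k$ for all large $T$. For the upper bound, apply Theorem~\ref{th:polylog} with $\varepsilon=(c-1)(1-\alpha)$. On $\Safe$, Bernoulli's inequality for the exponent $c-1\in(0,1)$ gives
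\[
h_T^\sigma\ge1-\alpha-\varepsilon\alpha=(1-\alpha)\big(1-(c-1)\alpha\big)\ge(1-\alpha)^c .
\]

For~(c), Theorem~\ref{th:flip} gives $k^\star\le2$. Now consider a safe state with two actions. One pays $0$ and enters a safe absorbing state. The other pays $1$ and enters an unsafe absorbing state. There are no other rewards. Playing the second with probability $\alpha$ is feasible and earns $\alpha$. A deterministic policy has either value $0$ or safety $0$, so $k^\star\ge2$.
\end{proof}

\section{Proof of Theorem~\ref{th:exact}}\label{app:exact}

We first prove the selection result used in all our upper bounds. Almost-everywhere versions are standard \cite[Theorem~1.2]{DP}, but we need every state. Covering a mean by the convex hull of a random sample is an idea from cubature \cite{Hayakawa}.

\begin{proposition}\label{pr:car}
Let $\pi$ be a policy and let $\phi_0,\dots,\phi_d$ be bounded real Borel functions on $\mathcal S\times\mathcal A$. There is a $(d+1)$-sparse policy $\sigma$ with $\sigma\phi_0\ge\pi\phi_0$ and $\sigma\phi_j=\pi\phi_j$ for $j\in[d]$.
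\end{proposition}

\begin{proof}
Put $\Phi=(\phi_0,\dots,\phi_d)$ and
\[
B_n=\big\{(s,a_1,\dots,a_n):\pi\Phi(s)\in\operatorname{conv}\{\Phi(s,a_1),\dots,\Phi(s,a_n)\}\big\}.
\]
This set is Borel, since membership in the convex hull of $n$ points is a closed relation.

Fix $s$. Let $C$ be the support of the law of $\Phi(s,a)$ under $\pi(\cdot|s)$, and let $E$ be the affine hull of $C$. The mean $y=\pi\Phi(s)\in E$ is interior to $\operatorname{conv}C$ relative to $E$. Otherwise some nonconstant affine function on $E$ would be nonnegative on $C$ and nonpositive at $y$. It would vanish almost surely, hence on $C$ and on $E$, a contradiction. So $y$ is interior, relative to $E$, to the hull of finitely many points of $C$. It stays in their hull when they move slightly within $E$. Every neighborhood of a point of $C$ has positive probability. Thus, for some $n$, the $s$-section of $B_n$ has positive $\pi(\cdot|s)^{\otimes n}$-measure.

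The least such $n$ is a Borel function of $s$, so we may work on a Borel set where it is constant. A Borel subset of a product of standard Borel spaces, all of whose sections have positive measure under a Borel probability kernel, contains the graph of a Borel map \cite[Corollary~18.7]{Kechris}. We obtain Borel maps $a_1,\dots,a_n$ with $(s,a_1(s),\dots,a_n(s))\in B_n$.

Now maximize $\sum_iw_i\phi_0(s,a_i(s))$ over $w\ge0$, subject to $\sum_iw_i=1$ and $\sum_iw_i\phi_j(s,a_i(s))=\pi\phi_j(s)$ for $j\in[d]$. This linear program has value at least $\pi\phi_0(s)$. It has an optimal basic solution, with at most $d+1$ nonzero entries. There are finitely many sets of columns. For each, the states at which the columns are independent and yield a feasible solution form a Borel set, on which that solution is Borel. Choosing the first best one in a fixed order defines $\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:exact}]
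Apply Proposition~\ref{pr:car} with $\phi_0=Q^\pi$ and $\phi_t=Kh^\pi_{t-1}$ for $t\in[T]$. By \eqref{eq:pd}, $V^\sigma\ge V^\pi$. We have $h_0^\sigma=h_0^\pi$, and $h^\sigma_{t-1}=h^\pi_{t-1}$ implies $h^\sigma_t=\sigma\phi_t=\pi\phi_t=h_t^\pi$. Induction finishes the proof.
\end{proof}

\section{Proof of Theorem~\ref{th:sharp}}\label{app:sharp}

Our lower bounds use a \emph{delay line}. It has absorbing states $o$ and $\dagger$ and finitely many states $d_1,d_2,\dots$. For $i\ge2$, the state $d_i$ moves to $d_{i-1}$. The state $d_1$ moves to $\dagger$ with probability $\alpha$ and otherwise to $o$. Only $\dagger$ is unsafe. From $d_i$, therefore, $\tau=i$ with probability $\alpha$ and $\tau=\infty$ otherwise. Unless specified, rewards are zero and transitions ignore the action.

\begin{proof}
Let $\mathcal A=\{0,\dots,T\}$ and add safe states $x_0,\dots,x_{T-1}$ to a delay line of length $T-1$. At $x_0$, action $0$ leads to $o$, action $1$ to $\dagger$, and action $a\ge2$ to $d_{a-1}$. If the action at $x_0$ has distribution $\lambda$, then
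\[
u_t(\lambda):=1-h_t(x_0)=\lambda_1+\alpha\sum_{a=2}^t\lambda_a,\qquad t\in[T].
\]
Set $r(x_0,a)=\sum_{t=1}^Tu_t(\delta_a)$. The numbers
\[
\kappa_j=\frac{1-\alpha}{1-\alpha(T-j)/T},\qquad0\le j<T,
\]
decrease from $\kappa_0=1$. For $j\ge1$, let $x_j$ move to $x_{j-1}$ with probability $\kappa_j/\kappa_{j-1}$ and otherwise to $\dagger$. Then
\[
h_T(x_j)=\kappa_j\big(1-u_{T-j}(\lambda)\big),\qquad V(x_j)=\gamma^j\kappa_j\sum_{t=1}^Tu_t(\lambda).
\]
On the delay line the value is zero and the constraints hold automatically. So a policy is feasible exactly when $u_t(\lambda)\le\alpha t/T$ for all $t\in[T]$. All these inequalities are equalities for exactly one distribution:
\[
\lambda^\star_0=\frac{1-\alpha}T,\qquad\lambda^\star_1=\frac\alpha T,\qquad\lambda^\star_2=\dots=\lambda^\star_T=\frac1T .
\]
Hence $\lambda^\star$ is optimal at every state, and any other feasible $\lambda$ is strictly worse at every $x_j$. All $T+1$ entries of $\lambda^\star$ are positive.

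The assumptions of \cite{Shen} ask for compact $\mathcal A$, uniformly continuous $r$, and dynamics $s^+=f(s,a,w)$ with $f$ uniformly continuous on $\mathcal S\times\mathcal A\times\mathcal W$ and $w\in\mathcal W$ having a density. They also ask that $\Safe=\{g\le0\}$ for a continuous $g$ whose maximum over a window is almost surely nonzero. Every finite MDP qualifies. Take $g=\pm1$, and generate transitions from a uniform variable by inverse distribution functions. Cut $[0,1]$ into finitely many intervals on which all successors are constant, and translate them apart to form $\mathcal W$.
\end{proof}

Starting from $x_{T-1}$, only one safe state is possible at each of the times $0,\dots,T-1$. The example therefore also applies if the constraint at time $n$ is conditioned only on the event $\{s_n\in\Safe\}$.

\section{Proof of Theorem~\ref{th:flip}}\label{app:flip}

\begin{proof}
Define $H,\rho,Z$ by \eqref{eq:H}. Clearly $H\le1$. On $\Safe$ we have $h_0^\pi=1$ and $h_t^\pi\ge h_T^\pi\ge\rho^T$ for $t\le T$, so
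\[
ZH\ge1+\sum_{t=1}^{T-1}\rho^{T-t}=\rho^{T-1}Z .
\]
Since $K_\pi h_t^\pi=h^\pi_{t+1}$, telescoping gives
\[
K_\pi H-\rho H=\frac\rho Z\big(\rho^{-T}h_T^\pi-1\big)\ge0\quad\text{on }\Safe .
\]
Apply Proposition~\ref{pr:car} with $\phi_0=Q^\pi$ and $\phi_1=KH$. The resulting flipping-based policy has $V^\sigma\ge V^\pi$ by \eqref{eq:pd}, and $K_\sigma H=K_\pi H\ge\rho H$ on $\Safe$. The operator $K_\sigma$ is positive and uses only the values of its argument on $\Safe$. Hence, on $\Safe$,
\[
h_n^\sigma=K_\sigma^n1\ge K_\sigma^nH\ge\rho^nH\ge\rho^{n+T-1}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th:ramsey}}\label{app:ramsey}

The proof has three steps:
\begin{itemize}
\item[(a)] build a layered model in which two more layers let us perform a biased averaging step against any $k$-sparse policy;
\item[(b)] iterate until the sparse policy incurs almost all of a risk $\alpha$ by a time at which the uniform policy has incurred almost none;
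\item[(c)] place a second risk at the start of the window that ends at that time.
\end{itemize}

Fix $\eta\in(0,1/2)$ and put
\[
M=k+1,\qquad\theta=\frac12+\frac1{2kM^2},\qquad\xi=\frac{1-\theta}\theta\in(0,1).
\]
Choose integers $j_0\ge1$ with $\xi^{j_0}<\eta$ and $m\ge j_0/\eta$. For $q=(q_0,\dots,q_m)$ and $j\in[m-1]$, let $U_jq$ be $q$ with $q_j$ replaced by $(1-\theta)q_{j-1}+\theta q_{j+1}$. The map $U_j$ sends nondecreasing vectors to nondecreasing vectors. Let $q^0=(j/m)_{j=0}^m$.

\begin{proposition}\label{pr:ruin}
Some finite sequence of the maps $U_j$ takes $q^0$ to a vector $q$ with $q_{j_0}>1-\eta$.
\end{proposition}

\begin{proof}
Since $\theta>1/2$, the vector $q^0$ satisfies $q_j\le(1-\theta)q_{j-1}+\theta q_{j+1}$ for all $j\in[m-1]$. On such vectors, each $U_j$ decreases no coordinate and preserves these inequalities. Apply $U_1,\dots,U_{m-1}$ cyclically. The vectors increase and are bounded by $1$, so they converge to a common fixed point $q^*$ of all $U_j$, with $q_0^*=0$ and $q^*_m=1$. Its successive increments have ratio $\xi$. Therefore $q^*_{j_0}=(1-\xi^{j_0})/(1-\xi^m)>1-\eta$.
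\end{proof}

\textbf{The layered model.}
Let $\mathcal A=[M]$ and let $\pi$ be the uniform policy. Start from a delay line of length $N$, to be chosen later, and put $L_0=\{d_1,\dots,d_N,o\}$. The layer $L_{n+1}$ has one new safe state for each $M$-tuple $(\nu_1,\dots,\nu_M)$ of distributions on $L_n$ whose masses are multiples of $1/(2mM^2)$. At that state, action $a$ draws the successor from $\nu_a$. Each layer is finite. A state with $\nu_1=\dots=\nu_M$ is called a \emph{chance state}.

For $s\in L_n$ and $t\in[N]$, let $F^\sigma_s(t)$ be the probability under $\sigma$, starting from $s$, that the state at time $n$ is one of $d_1,\dots,d_t$. Then
\begin{equation}\label{eq:F}
\Pr\nolimits^\sigma_s(\tau\le n+t)=\alpha F_s^\sigma(t),\qquad\Pr\nolimits^\sigma_s(\tau<\infty)\le\alpha .
\end{equation}
Given a $k$-sparse policy $\sigma$, call $W\subseteq[N]$ \emph{$(n,q)$-good} if, for every nondecreasing map $\iota:W\to\{0,\dots,m\}$, there is a state $s(\iota)\in L_n$ with
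\begin{equation}\label{eq:good}
F^\pi_{s(\iota)}(t)=\frac{\iota(t)}m\quad\text{and}\quad F^\sigma_{s(\iota)}(t)\ge q_{\iota(t)}\qquad\text{for all }t\in W .
\end{equation}
The chance states of $L_1$ show that $[N]$ is $(1,q^0)$-good.

\begin{proposition}\label{pr:step}
For every $\ell\ge1$ there is an integer $R(\ell)$, depending only on $\ell,m,M$, with the following property. Let $q$ be nondecreasing and $j\in[m-1]$. Every $(n,q)$-good set $W$ with $|W|\ge R(\ell)$ has an $(n+2,U_jq)$-good subset of size $\ell$.
\end{proposition}

\begin{proof}
Let $p=m+M-1$. By the finite Ramsey theorem, choose $R(\ell)$ so that every $M$-coloring of the $p$-subsets of a set of size at least $R(\ell)$ has a subset of size $(\ell+1)p+\ell$ whose $p$-subsets all have one color. Fix states $s(\iota)$ as in \eqref{eq:good} for $W$.

\emph{A state for each $p$-subset.} Label the elements of a $p$-subset $X\subseteq W$ as
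\[
x_1<\dots<x_{j-1}<y_0<\dots<y_M<x_{j+2}<\dots<x_m .
\]
There is no $x_j$ or $x_{j+1}$. For $b\in\{0,\dots,M\}$ define a nondecreasing map $W\to\{0,\dots,m\}$ by
\[
\iota^X_b(t)=\#\{l:x_l\le t\}+2\,\ind\{y_b\le t\}.
\]
Let $v_X\in L_{n+1}$ be the state at which action $a$ draws $b\in\{0,\dots,M\}$ with
\[
\Pr(b<i)=\frac{i-1+\ind\{a=i\}}M,\qquad i\in[M],
\]
and moves to $s(\iota_b^X)$. The right side is nondecreasing in $i$ and lies in $[0,1]$, so it defines a distribution whose masses are multiples of $1/M$.

\emph{Coloring.} Color $X$ by the least $i$ with $\sigma(i|v_X)\ge1/k$, which exists because $\sigma$ is $k$-sparse. Take $Y\subseteq W$ of size $(\ell+1)p+\ell$ whose $p$-subsets all have the same color $i$. Put $G=(i-1)/M+1/M^2$. For every $p$-subset $X\subseteq Y$, starting from $v_X$,
\begin{equation}\label{eq:bias}
\Pr\nolimits^\pi(b<i)=G,\qquad\Pr\nolimits^\sigma(b<i)\ge\frac{i-1}M+\frac1{kM}=G+\frac1{kM^2}.
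\end{equation}
Let $W'$ consist of the elements of $Y$ of ranks $p+1,2(p+1),\dots,\ell(p+1)$. Each of the $\ell+1$ gaps of $W'$, including the two outer ones, contains $p$ points of $Y$. We show that $W'$ is $(n+2,U_jq)$-good.

\emph{Aligning the bias.} Let $\iota:W'\to\{0,\dots,m\}$ be nondecreasing. For $l\in[m]$, let $\Gamma_l$ be the gap that has $\{\iota<l\}$ on its left and $\{\iota\ge l\}$ on its right. These gaps are in nondecreasing order and each has $p$ points. We can therefore choose a $p$-subset $X\subseteq Y$, labeled as above, with
\[
x_l\in\Gamma_l\ \ (l\ne j,j+1),\qquad y_0,\dots,y_{i-1}\in\Gamma_j,\qquad y_i,\dots,y_M\in\Gamma_{j+1}.
\]
A point of $\Gamma_l$ lies below $t\in W'$ exactly when $\iota(t)\ge l$. Consequently, for $t\in W'$,
\begin{equation}\label{eq:cases}
\iota_b^X(t)=\begin{cases}\iota(t),&\iota(t)\ne j,\\ j-1+2\,\ind\{b<i\},&\iota(t)=j.\end{cases}
\end{equation}

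\emph{Centering.} Let $v',v''\in L_{n+1}$ be the chance states that move surely to $s(\iota^X_0)$ and $s(\iota^X_M)$, respectively. Let $s\in L_{n+2}$ be the chance state that moves to $v_X$, $v'$, $v''$ with probabilities $1/2$, $(1-G)/2$, $G/2$. These are multiples of $1/(2M^2)$. Two steps after $s$, the process is at $s(\iota^X_b)$ for a random $b$. Since $0<i\le M$, \eqref{eq:bias} shows that $\{b<i\}$ has probability exactly $1/2$ under $\pi$ and at least $\theta$ under $\sigma$.

Now average \eqref{eq:good} over $b$ and use \eqref{eq:cases}. If $t\in W'$ and $\iota(t)\ne j$, then $F_s^\pi(t)=\iota(t)/m$ and $F_s^\sigma(t)\ge q_{\iota(t)}$. If $\iota(t)=j$, then, because $q_{j+1}\ge q_{j-1}$,
\[
F^\pi_s(t)=\frac12\cdot\frac{j-1}m+\frac12\cdot\frac{j+1}m=\frac jm,\qquad F_s^\sigma(t)\ge(1-\theta)q_{j-1}+\theta q_{j+1}.
\]
So $s$ satisfies \eqref{eq:good} for $W'$, $\iota$ and $U_jq$.
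\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:ramsey}]
Let $J$ be the length of the sequence in Proposition~\ref{pr:ruin}. Let $N$ be the $J$-fold iterate of $R$ at $1$, and build the layers up to $n=2J+1$. These choices do not depend on $\sigma$. For any $k$-sparse $\sigma$, applying Proposition~\ref{pr:step} $J$ times gives an $(n,q)$-good singleton $\{t\}$ with $q_{j_0}>1-\eta$. Taking $\iota(t)=j_0$, we find $s\in L_n$ with
\begin{equation}\label{eq:far}
F_s^\pi(t)\le\eta,\qquad F_s^\sigma(t)\ge1-\eta .
\end{equation}

Let $T>n+N$. For \emph{every} pair $(s,t)\in L_n\times[N]$ add a safe test state $e_{s,t}$. With probability $(1-\alpha)/(1-\alpha F_s^\pi(t))$, it follows its own deterministic path of safe states and reaches $s$ at time $T-n-t\ge1$. Otherwise it moves directly to $\dagger$. By \eqref{eq:F}, every policy $\sigma$ has
\[
h_T^\sigma(e_{s,t})=(1-\alpha)\,\frac{1-\alpha F_s^\sigma(t)}{1-\alpha F_s^\pi(t)} .
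\]
For $\sigma=\pi$ this equals $1-\alpha$. From every safe state other than a test state, the probability of ever failing is at most $\alpha$. Hence $\pi\in\Pi_\alpha$. For $k$-sparse $\sigma$, the pair in \eqref{eq:far} gives
\[
h_T^\sigma(e_{s,t})\le(1-\alpha)\,\frac{1-\alpha+\alpha\eta}{1-\alpha\eta}.
\]
This is at most $(1-\alpha)^2+\varepsilon$ if $\eta$ was chosen small enough.
\end{proof}

\section{Proof of Theorem~\ref{th:polylog}}\label{app:polylog}

Put $\beta=e^{-1/T}$ and $\Lambda=1+\ln T$.

\begin{proposition}\label{pr:fourier}
Let $\eta>0$ and $n=\lceil2e^4\Lambda^3/\eta^2\rceil$. There are complex numbers $b_l,z_l$ with $|z_l|=\beta^2$ such that
\[
\Big|\operatorname{Re}\sum_{l=1}^nb_lz_l^t-\ind\{t\le T\}\Big|\le\eta\beta^t\qquad\text{for all integers }t\ge1 .
\]
\end{proposition}

\begin{proof}
Define $f$ on $\mathbb Z$ by $f(t)=\beta^{-2t}\ind\{t\in[T]\}$, and let $\hat f(\zeta)=\sum_tf(t)\zeta^{-t}$ for $|\zeta|=1$. Then $|\hat f|\le e^2T$, and summation by parts gives
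\[
|1-\zeta|\,|\hat f(\zeta)|\le\sum_t|f(t)-f(t-1)|=2e^2 .
\]
If the argument of $\zeta$ is $x$ half-turns, with $|x|\le1$, then $|1-\zeta|\ge2|x|$. Writing $\mu$ for the uniform distribution on the circle, we get
\[
A:=\int|\hat f|\,d\mu\le e^2\int_0^1\min\{T,1/x\}\,dx=e^2\Lambda .
\]
Draw $\zeta_1,\dots,\zeta_n$ independently with $\mu$-density $|\hat f|/A$, and set $b_l=\frac An\hat f(\zeta_l)/|\hat f(\zeta_l)|$. The sum $Y(t)=\operatorname{Re}\sum_lb_l\zeta_l^t$ is an average of $n$ independent variables in $[-A,A]$. Its mean is $f(t)$ by Fourier inversion. Hoeffding's inequality gives
\[
\Pr\big(|Y(t)-f(t)|>\eta\beta^{-t}\big)\le2\exp\Big(-\frac{n\eta^2e^{2t/T}}{2A^2}\Big)\le2e^{-\Lambda(1+2t/T)} .
\]
The sum over $t\ge1$ is at most $e^{-\Lambda}T/\Lambda=1/(e\Lambda)<1$. So some outcome has $|Y(t)-f(t)|\le\eta\beta^{-t}$ for all $t\ge1$. Multiply by $\beta^{2t}$ and put $z_l=\beta^2\zeta_l$.
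\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:polylog}]
For $|z|<1$ let $\psi^\pi_z(s)=\mathbb E_s^\pi[z^\tau]$, with $z^\infty=0$. Conditioning on the first step shows that $\psi_z^\pi$ is the unique bounded fixed point of the contraction $\psi\mapsto z(1-K_\pi1+K_\pi\psi)$. Put $\phi_z=z(1-K1+K\psi_z^\pi)$. If $\sigma\phi_z=\pi\phi_z$, then $\psi_z^\pi$ is also fixed by the contraction for $\sigma$, so $\psi_z^\sigma=\psi_z^\pi$.

Use Proposition~\ref{pr:fourier} with $\eta=\varepsilon/4$. Apply Proposition~\ref{pr:car} with objective $Q^\pi$, preserving $\phi_\beta$ and the real and imaginary parts of $\phi_{z_1},\dots,\phi_{z_n}$. The resulting policy $\sigma$ has $V^\sigma\ge V^\pi$, and $\psi_z^\sigma=\psi_z^\pi$ for $z\in\{\beta,z_1,\dots,z_n\}$. It is $(2n+2)$-sparse, and
\[
2n+2\le64e^4\Lambda^3\varepsilon^{-2}+4\le3500\,\Lambda^3\varepsilon^{-2}.
\]
Substitute $t=\tau$ in Proposition~\ref{pr:fourier}, where both sides vanish if $\tau=\infty$. Taking expectations under each policy gives $|h_T^\sigma-h_T^\pi|\le2\eta\,\psi_\beta^\pi$. For $s\in\Safe$, feasibility and the Markov property give $\Pr_s^\pi(jT<\tau\le(j+1)T)\le\alpha$ for all $j\ge0$. Hence $\psi_\beta^\pi(s)\le\alpha\sum_{j\ge0}e^{-j}\le2\alpha$, and the difference is at most $4\eta\alpha=\varepsilon\alpha$.
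\end{proof}

\section{Proof of Theorem~\ref{th:density}}\label{app:density}

We use the theorem of Dvoretzky, Wald and Wolfowitz \cite{DWW}. Given finitely many finite atomless signed measures $\mu_i$, and finitely many measurable functions $w_l\ge0$ with sum $1$, there is a measurable partition $(B_l)$ with $\mu_i(B_l)=\int w_l\,d\mu_i$ for all $i,l$.

\begin{proof}[Proof of (a)]
By Theorem~\ref{th:exact} we may assume $\pi(\cdot|s)=\sum_{i=0}^T\lambda_i(s)\delta_{a_i(s)}$. Put $\phi_0=Q^\pi$ and $\phi_t=Kh_{t-1}^\pi$ for $t\in[T]$. Let $\mathcal F$ be the set of flipping-based policies $\sigma$ with $\sigma\phi_T=\pi\phi_T$. Proposition~\ref{pr:car} gives $\sigma^\circ\in\mathcal F$ with $\sigma^\circ\phi_0\ge\pi\phi_0$.

We first write $\pi$ as a finite mixture $\sum_lw_l(s)\sigma_l(\cdot|s)$ with Borel weights and $\sigma_l\in\mathcal F$. At a given state let $e_i=\phi_T(s,a_i)-\pi\phi_T(s)$. Then $\sum_i\lambda_ie_i=0$. Put $E=\sum_i\lambda_i\max\{e_i,0\}$. Index the components by pairs $l=(i,j)$. If $E>0$ and $e_i>0>e_j$, set
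\[
\sigma_{ij}=\frac{-e_j\delta_{a_i}+e_i\delta_{a_j}}{e_i-e_j},\qquad w_{ij}=\frac{\lambda_i\lambda_j(e_i-e_j)}E .
\]
If $e_i=0$, set $\sigma_{ii}=\delta_{a_i}$ and $w_{ii}=\lambda_i$. In all other cases set $\sigma_{ij}=\sigma^\circ$ and $w_{ij}=0$. Each component is in $\mathcal F$, and the total coefficient of $\delta_{a_i}$ is $\lambda_i$, as required.

Take a finite $\eta$-net $\mathcal N$ inside the family of Assumption~\ref{as:density}. Apply the quoted theorem on $\Safe$ to the measures $(\sigma_l\phi_t)\,d\nu$, for all $l$, $0\le t\le T$ and $\nu\in\mathcal N$. Let $\sigma=\sigma_l$ on $B_l\setminus\{s_0\}$, and let $\sigma=\sigma^\circ$ at $s_0$ and outside $\Safe$. Then $\sigma\in\mathcal F$. Since $\{s_0\}$ is $\nu$-null, the functions $D_t=\sigma\phi_t-\pi\phi_t$ have integral zero under every $\nu\in\mathcal N$. Thus $|KD_t|\le\eta\|D_t\|_\infty$.

We have $D_T=0$ and $\|D_t\|_\infty\le1$ for $t\ge1$. Telescoping gives
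\[
|h_T^\sigma-h_T^\pi|=\Big|\sum_{t=1}^TK_\sigma^{T-t}D_t\Big|\le(T-1)\eta .
\]
Also $\|D_0\|_\infty\le2\|r\|_\infty/(1-\gamma)$, and $D_0\ge0$ at $s_0$ and outside $\Safe$. For $n\ge1$ this gives
\[
\mathbb E^\sigma_{s_0}D_0(s_n)\ge\mathbb E^\sigma_{s_0}KD_0(s_{n-1},a_{n-1})\ge-\eta\|D_0\|_\infty .
\]
By \eqref{eq:pd}, $V^\sigma(s_0)\ge V^\pi(s_0)-2\eta\|r\|_\infty/(1-\gamma)^2$. Taking $\eta$ small proves the first claim.

The optimal value at $s_0$, taken to be $-\infty$ if $\Pi_\alpha$ is empty, is nondecreasing in $\alpha$. It is therefore left-continuous outside a countable set. At a point of left-continuity, apply the first claim to the policies in $\Pi_{\alpha-\varepsilon}$ and let $\varepsilon\downarrow0$.
\end{proof}

\begin{proof}[Proof of (b)]
Take the model of Appendix~\ref{app:sharp} and add a safe state $x_T$ that moves surely to $x_{T-1}$. Its constraint always holds, since $h_T(x_T)=\kappa_{T-1}\ge1-\alpha$. Give every state a second coordinate $z\in\mathbb R/\mathbb Z$, which moves by independent standard Gaussian increments and affects neither reward nor safety. The state space is a finite union of circles. The transitions have jointly continuous densities with respect to arc length, so Assumption~\ref{as:density} holds.

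Let $\mathsf G$ be the transition operator of $z$. For a policy $\sigma$, put $\tilde u_t(z)=u_t(\sigma(\cdot|x_0,z))$. As in Appendix~\ref{app:sharp}, feasibility means $\mathsf G^{T-t}\tilde u_t\le\alpha t/T$ for all $t\in[T]$. For a feasible policy,
\[
V^\sigma(x_T,0)=\gamma^T\kappa_{T-1}\sum_{t=1}^T\mathsf G^t\big(\mathsf G^{T-t}\tilde u_t\big)(0)\le\gamma^T\kappa_{T-1}\sum_{t=1}^T\frac{\alpha t}T .
\]
Using $\lambda^\star$ for all $z$ gives equality. Conversely, $\mathsf G^t$ has a positive density for $t\ge1$, so equality forces $\mathsf G^{T-t}\tilde u_t=\alpha t/T$ almost everywhere. The operator $\mathsf G$ fixes constants. It is injective on $L^2$, because no Fourier coefficient of the wrapped Gaussian vanishes. Hence $\tilde u_t=\alpha t/T$ almost everywhere for each $t$. So every policy that is optimal at $(x_T,0)$ uses $\lambda^\star$, and with it all $T+1$ actions, at $(x_0,z)$ for almost every $z$.
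\end{proof}

\end{document}
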